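# The Limits of Cause Preservation in Constructive Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kerkhove, Alechina and Dastani showed that every modified Halpern–Pearl (HP) cause in a constructive abstraction has a counterpart in the low-level model. We determine how far this theorem extends to other definitions of actual causality, for finite recursive models and effects that concern a single variable. We assume nothing about the form of a definition, only that it gives the standard verdict on certain examples wherever they occur inside a larger model. There are three main results. First, among the definitions that satisfy the preservation theorem and reject a preempted backup, there is a most liberal one. It is a form of Lewis's chains of dependence, and it strictly extends the modified HP definition. Second, if short circuits on the preempting process must also be rejected, however many there are, the most liberal definition is exactly the modified HP definition. Third, no finite list of examples can replace this infinite family: a model with $n+2$ binary variables already requires an example with at least $n$ equations.

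**Keywords:** actual causality, abstraction, preemption, short circuits

## 1. Introduction

Actual causality is used to explain outcomes and to assign responsibility, and the models in which this is done are nearly always simplifications. A verdict reached in such a model is most useful if it remains valid when the omitted detail is put back. This raises two questions. Which definitions of actual causality offer that guarantee, and how many causes can such a definition recognise?

It has long been known that verdicts depend on the level of detail (Halpern and Pearl (2005)). Halpern (2016b) shows that adding variables can make a verdict alternate infinitely often. Gallow (2021) builds a theory that is invariant under the removal of certain inessential variables. Gössler et al. (2017) propose the requirement studied here, that a cause in an abstract model should refine to a cause in the detailed model. We say that a definition with this property *descends*.

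The closest earlier result is Theorem 16 of Kerkhove et al. (2026), which states that the modified HP definition descends along the constructive abstractions of Beckers and Halpern (2019). Its authors name the restriction to this one definition as a limitation. We know of no earlier work that determines the most liberal definition for which their theorem holds.

A definition that calls everything a cause descends trivially, so some verdicts must be prescribed. We use two textbook ones. In *preemption*, Suzy's rock shatters a bottle before Billy's arrives, and Billy's throw is not a cause. In a *short circuit*, a falling boulder makes someone duck, and the boulder is not a cause of her survival. The results below are for finite recursive models and effects that concern one variable.

The first result identifies the most liberal descending definition that rejects Billy's throw (Theorem 12). We call it chain causality. Any set of variables that contains no chain cause can be turned, by refining the model, into one that reaches the effect only through Billy's throw.

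The second result lets any number of boulders threaten Suzy, and requires that they be rejected too. The most liberal descending definition is then exactly the modified HP definition (Theorem 13). In this sense the theorem of Kerkhove et al. cannot be improved.

The third result is a lower bound. No family of examples of bounded size, whatever stories they tell, has the modified HP definition as its limit (Theorem 14). As an application of the first two results, we also determine exactly when a high-level model guarantees a low-level cause under the original HP definition, the updated HP definition, and production (Corollary 15).

Section 2 gives the definitions. Section 3 proves the first result and Section 4 the other two. Section 5 contains the application, and Section 6 discusses limitations.

## 2. Background

We recall causal models and abstraction, and then make precise what it means for a definition to respect an example.

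### 2.1. Causal Models

We use the deterministic causal models of Halpern (2016a). A model $\mathcal{M}$ has finitely many exogenous variables $\mathcal{U}$ and endogenous variables $\mathcal{V}$, all with finite ranges. Each $V\in\mathcal{V}$ has a range $\mathcal{R}(V)$ with at least two values, and an equation $V:=F_V(\mathbf{u},\mathbf{p})$. Here $\mathbf{u}$ is the context and $\mathbf{p}$ lists the values of the endogenous parents $Pa(V)$. All models are recursive. Ancestors are always endogenous, and no variable is its own ancestor.

We write $\mathcal{M}(\mathbf{u},\mathbf{X}\leftarrow\mathbf{x})$ for the solution of the equations under an intervention. In a setting $(\mathcal{M},\mathbf{u})$, a star marks actual values, as in $v^*$. The truth value of a statement $\psi$ is written $[\![\psi]\!]\in\{0,1\}$.

An *effect* is a Boolean combination of events $V=v$, and logically equivalent effects are identified. An effect is *simple* if it has the form $Y\in E$ for a nonempty proper subset $E$ of $\mathcal{R}(Y)$. Causes always take their actual values, so we write them as sets of variables.

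**Definition 1 (Modified HP Definition (Halpern (2016a)))** *Let $\varphi$ be true in $(\mathcal{M},\mathbf{u})$. A set $\mathbf{X}\subseteq\mathcal{V}$ satisfies* AC2 *if there are values $\mathbf{x}'$ and a set $\mathbf{W}\subseteq\mathcal{V}\setminus\mathbf{X}$ such that $\varphi$ is false in $\mathcal{M}(\mathbf{u},\mathbf{X}\leftarrow\mathbf{x}',\mathbf{W}\leftarrow\mathbf{w}^*)$. A* modified HP cause *of $\varphi$ is a minimal set satisfying* AC2.

A variable is *out of reach* of $\mathbf{X}$ if neither it nor any of its ancestors lies in $\mathbf{X}$. The parents of such a variable are also out of reach, so induction gives the following fact.

> (∗) If an intervention gives its actual value to each out-of-reach variable that it sets, then all out-of-reach variables keep their actual values.

**Example 1** *In the rock-throwing model of Halpern and Pearl (2005), Suzy and Billy both throw, so $ST=BT=1$. Their hits and the shattering of the bottle are given by*
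$$SH:=ST,\qquad BH:=BT\wedge\neg SH,\qquad BS:=SH\vee BH.$$
*The set $\{ST\}$ is a modified HP cause of $BS=1$, with $\mathbf{W}=\{BH\}$. The set $\{BT\}$ is not.*

**Example 2** *In Hall's boulder example (see Hitchcock (2001), and Hall (2007) on short circuits), a boulder falls, so $B=1$. A hiker ducks, $D:=B$, and is unharmed, $OK:=\neg B\vee D$. The set $\{B\}$ is not a modified HP cause of $OK=1$.*

### 2.2. Causal Abstraction

**Definition 2 (Refinement)** *A model $\mathcal{M}_L$* refines *$\mathcal{M}_H$ if there are pairwise disjoint nonempty* clusters *$\mathbf{Z}_V\subseteq\mathcal{V}_L$ and surjections $\tau_V:\mathcal{R}(\mathbf{Z}_V)\to\mathcal{R}(V)$ for $V\in\mathcal{V}_H$, and a surjection $\tau_{\mathcal{U}}$ between contexts, such that*
$$\tau\big(\mathcal{M}_L(\mathbf{u}_L,\mathbf{Z}_{\mathbf{I}}\leftarrow\mathbf{z})\big)=\mathcal{M}_H\big(\tau_{\mathcal{U}}(\mathbf{u}_L),\mathbf{I}\leftarrow\tau_{\mathbf{I}}(\mathbf{z})\big)\tag{1}$$
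*for all $\mathbf{u}_L$, all $\mathbf{I}\subseteq\mathcal{V}_H$ and all $\mathbf{z}$. Here $\mathbf{Z}_{\mathbf{I}}=\bigcup_{V\in\mathbf{I}}\mathbf{Z}_V$, and $\tau$ and $\tau_{\mathbf{I}}$ act cluster by cluster. We then also say that $(\mathcal{M}_L,\mathbf{u}_L)$ refines $(\mathcal{M}_H,\tau_{\mathcal{U}}(\mathbf{u}_L))$.*

This says that $\mathcal{M}_H$ is a constructive abstraction of $\mathcal{M}_L$ in the sense of Definition 6 of Kerkhove et al. (2026), with the interventions on whole clusters as the allowed ones. These are the interventions that their preservation proof uses. Causes in $\mathcal{M}_L$ are evaluated without any restriction on interventions.

Variables in no cluster are *hidden*. The translation $\varphi^\tau$ of a high-level effect holds in a state $\mathbf{v}$ if and only if $\varphi$ holds in $\tau(\mathbf{v})$. Every model refines itself. Refinement is also transitive, as one sees by composing the clusters and maps and applying (1) twice.

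**Theorem 3 (Kerkhove et al. (2026))** *If $\mathbf{X}$ is a modified HP cause of $\varphi$, then in every refinement $\mathbf{Z}_{\mathbf{X}}$ contains a modified HP cause of $\varphi^\tau$.*

Their argument sets $\mathbf{Z}_{\mathbf{X}}$ to a preimage of $\mathbf{x}'$, holds $\mathbf{Z}_{\mathbf{W}}$ at its actual values, and applies (1).

### 2.3. Accounts and Tests

We want to quantify over all possible definitions of actual causality.

**Definition 4 (Account)** *An* account *assigns to every setting, and every effect true in it, a family of sets of endogenous variables, called causes. It* descends *if, whenever $\mathbf{X}$ is a cause of $\varphi$, the set $\mathbf{Z}_{\mathbf{X}}$ contains a cause of $\varphi^\tau$ in every refinement. One account is* at least as liberal *as another if every cause of the second contains a cause of the first.*

The verdict on Billy should not depend on why he throws. It should also apply to anything that influences the bottle only through his throw. We therefore treat an example as a pattern that may occur inside a larger model.

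**Definition 5 (Test)** *A* test *has finitely many* inputs *and* internal variables*, a recursive system of equations for the internal variables over the variables of the test, and an effect $O=o$ with $O$ internal. Each input has a designated value, and some inputs are* protected*. We require that $O=o$ holds whenever the internal variables obey their equations and the protected inputs have their designated values.*

*A tuple $(\mathcal{M},\mathbf{u},\mathbf{X},\varphi)$ is an* instance *of the test if, up to renaming:*

- *the variables of the test are endogenous variables of $\mathcal{M}$ with the same ranges, the internal ones have the equations of the test, and $\varphi$ is $O=o$;*
- *the inputs, whose equations are arbitrary, have their designated values in $(\mathcal{M},\mathbf{u})$;*
- *$\mathbf{X}$ contains no internal variable, and every protected input is out of reach of $\mathbf{X}$.*

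*An account* passes *the test if $\mathbf{X}$ is not a cause of $\varphi$ in any instance.*

The requirement on $O=o$ ensures that a test never asks an account to reject a but-for cause. Our main tests combine Examples 1 and 2: Suzy hits the bottle if she throws and is unharmed by each of $m$ boulders.

**Definition 6** *For $m\ge0$, the test $T_m$ has binary inputs $ST,BT,B_1,\dots,B_m$, all with designated value $1$. Only $ST$ is protected. The effect is $BS=1$, and the $2m+3$ internal variables are*
$$D_i:=B_i,\qquad OK_i:=\neg B_i\vee D_i\qquad(1\le i\le m),$$
$$SH:=ST\wedge\bigwedge_{i=1}^m OK_i,\qquad BH:=BT\wedge\neg SH,\qquad BS:=SH\vee BH.$$

Thus $T_0$ is the pattern of Example 1.

Let $\mathcal{T}$ be a family of tests. We say that $\mathcal{T}$ *exposes* $\mathbf{X}$, for the effect $\varphi$ in $(\mathcal{M},\mathbf{u})$, if some refinement makes $(\mathcal{M}_L,\mathbf{u}_L,\mathbf{Z}_{\mathbf{X}},\varphi^\tau)$ an instance of a test in $\mathcal{T}$. The *ceiling* of $\mathcal{T}$ is the account whose causes are the minimal unexposed sets.

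**Lemma 7** *The ceiling of $\mathcal{T}$ descends and passes every test in $\mathcal{T}$. If an account descends and passes these tests, then no set containing one of its causes is exposed. Hence the ceiling is at least as liberal as every such account.*

**Proof** If $\mathbf{X}$ is unexposed, then by transitivity $\mathbf{Z}_{\mathbf{X}}$ is unexposed in every refinement, so it contains a minimal unexposed set. The ceiling passes the tests because every model refines itself.

Now suppose that $\mathbf{X}$ is exposed and contains a cause of a descending account. In the exposing refinement, $\mathbf{Z}_{\mathbf{X}}$ contains a cause. An instance remains an instance when its set is replaced by a subset, so the account fails a test. ■

The lemma shows that ceilings exist, but describes them by quantifying over all refinements. Our task is to compute them from the given model.

## 3. Extending Cause Preservation

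In this section we find the ceiling of $T_0$. The idea is to propagate sets of values through the model, letting the parents of each variable vary independently.

**Definition 8 (Chain Cause)** *Given $(\mathcal{M},\mathbf{u})$ and $\mathbf{X}$, the* envelope *of $V$ is defined recursively by*
$$S_V=\begin{cases}\mathcal{R}(V)&\text{if }V\in\mathbf{X},\\ \{F_V(\mathbf{u},\mathbf{p}):\mathbf{p}\in\prod_{P\in Pa(V)}S_P\}&\text{otherwise.}\end{cases}$$
*A true effect $\varphi$* chain-depends *on $\mathbf{X}$ if it is false at some point of $\prod_{V\in\mathcal{V}}S_V$. A* chain cause *is a minimal set on which $\varphi$ chain-depends.*

Envelopes contain the actual values and grow with $\mathbf{X}$. They can be computed in one pass over the tables of the equations.

This kind of propagation is not new. It is a standard abstract interpretation (Cousot and Cousot (1977)), and for binary models it is three-valued circuit simulation (Eichelberger (1965)). As a causal notion it is a version, for sets of variables, of the chains of dependence of Lewis (1973). It is also related to path-specific effects (Pearl (2001)) and to the causal networks of Gallow (2021). Our contribution is to show that it is the exact limit of preservation.

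**Lemma 9** *If an intervention sets variables only to values in their envelopes, then in context $\mathbf{u}$ every variable takes a value in its envelope.*

**Proof** We use induction along a topological order. The claim is immediate for variables that are set or lie in $\mathbf{X}$. Any other $V$ takes the value $F_V(\mathbf{u},\mathbf{p})$ with $\mathbf{p}\in\prod_P S_P$. ■

The intervention in AC2 is of this kind, so every modified HP cause contains a chain cause. The converse fails. In Example 2 with $\mathbf{X}=\{B\}$, all three envelopes are $\{0,1\}$, so $\{B\}$ is a chain cause of $OK=1$. The analogue of Theorem 3 holds nevertheless.

**Theorem 10** *Chain causality descends, for all effects, and passes $T_0$.*

**Proof** Let $(\mathcal{M}_L,\mathbf{u}_L)$ refine $(\mathcal{M},\mathbf{u})$, and let $S^L$ denote the low-level envelopes for $\mathbf{Z}_{\mathbf{X}}$. We show by induction along a topological order of $\mathcal{M}$ that
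$$S_V\subseteq\tau_V\Big(\prod_{Z\in\mathbf{Z}_V}S^L_Z\Big).\tag{2}$$
For $V\in\mathbf{X}$, this is the surjectivity of $\tau_V$. Otherwise, let $v=F_V(\mathbf{u},\mathbf{p})$ with $\mathbf{p}\in\prod_P S_P$. By induction, $\mathbf{p}$ has a preimage $\mathbf{z}$ on $\mathbf{Z}_{Pa(V)}$ that lies within the low-level envelopes. Apply the intervention $\mathbf{Z}_{Pa(V)}\leftarrow\mathbf{z}$. By (1), the resulting value of $\mathbf{Z}_V$ is mapped to $v$. By Lemma 9, it lies within the low-level envelopes. This proves (2).

Suppose that $\varphi$ is false at a point of $\prod_V S_V$. The clusters are disjoint, so we can use (2) to lift this point one cluster at a time, and give hidden variables their actual values. The result lies within the low-level envelopes and falsifies $\varphi^\tau$. Hence $\mathbf{Z}_{\mathbf{X}}$ contains a chain cause.

Finally, out-of-reach variables have singleton envelopes. In an instance of $T_0$ we therefore have $S_{ST}=\{1\}$, and so $S_{SH}=S_{BS}=\{1\}$. ■

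For the converse, we must build a rock-throwing pattern into an arbitrary model without changing its high-level behaviour. We first describe a part of the construction that Section 4 will use again.

Fix $(\mathcal{M},\mathbf{u})$, a true simple effect $Y\in E$, and a set $\mathbf{X}$ with $Y\notin\mathbf{X}$. Let $\mathbf{N}$ be the set of ancestors of $Y$ outside $\mathbf{X}$. The model $\mathcal{M}_L$ will have fresh endogenous variables and the same exogenous variables as $\mathcal{M}$, with $\tau_{\mathcal{U}}$ the identity. In a state of $\mathcal{M}_L$, write $\hat V$ for the value of $\tau_V$ on the cluster of $V$. Write $\hat F_V$ for $F_V$ applied to the current context and to $(\hat P)_{P\in Pa(V)}$. A primed variable $V'$ always has range $\mathcal{R}(V)$, and all other new variables are binary.

- For $V\notin\mathbf{N}\cup\{Y\}$, the cluster is $\{V'\}$, with $V':=\hat F_V$ and $\hat V=V'$.
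- The cluster of $Y$ is $\{Y',BS\}$, and $ST,BT,SH,BH$ are hidden. We put
$$Y':=\hat F_Y,\qquad BT:=[\![\hat F_Y\in E]\!],\qquad BH:=BT\wedge\neg SH,\qquad BS:=SH\vee BH.$$
Fix $e_1\in E$ and $e_0\in\mathcal{R}(Y)\setminus E$. Let $\hat Y=Y'$ if $[\![Y'\in E]\!]=BS$, and $\hat Y=e_{BS}$ otherwise.

It remains to supply clusters, equations and surjective maps for $\mathbf{N}$, equations for $ST$ and $SH$, and possibly further hidden variables.

**Lemma 11** *Suppose that these are supplied so that $\mathcal{M}_L$ is recursive and, in every context and under every intervention on whole clusters:*

1. *$\hat V=\hat F_V$ for each $V\in\mathbf{N}$ whose cluster is not set;*
2. *$SH=1$ implies $\hat F_Y\in E$.*

*Then $\mathcal{M}_L$ refines $\mathcal{M}$, the translation of $Y\in E$ is $BS=1$, and $BT=1$ in $(\mathcal{M}_L,\mathbf{u})$.*

**Proof** The map $\tau_Y$ is surjective, and $\hat Y\in E$ holds exactly when $BS=1$. If the cluster of $Y$ is not set, condition 2 gives $BS=SH\vee BT=BT=[\![Y'\in E]\!]$. Hence $\hat Y=Y'=\hat F_Y$.

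Together with condition 1, this shows that $\hat V=\hat F_V$ whenever the cluster of $V$ is not set. So the values $\hat V$ solve the equations of $\mathcal{M}$ under the corresponding high-level intervention. That solution is unique, which gives (1). The last claim follows because $Y\in E$ is true in $(\mathcal{M},\mathbf{u})$. ■

We can now prove the main result of this section.

**Theorem 12** *Let $\varphi$ be a simple effect that is true in $(\mathcal{M},\mathbf{u})$. Then $T_0$ exposes $\mathbf{X}$ if and only if $\mathbf{X}$ contains no chain cause of $\varphi$. Hence, for simple effects, chain causality is the most liberal account that descends and passes $T_0$.*

**Proof** By Theorem 10 and Lemma 7, a set containing a chain cause is not exposed.

Conversely, let $\varphi$ be $Y\in E$, and suppose that $\mathbf{X}$ contains no chain cause. Then $S_Y\subseteq E$, and in particular $Y\notin\mathbf{X}$. Give each $V\in\mathbf{N}$ the cluster $\{V',A_V\}$, where we think of $A_V$ as an alarm. For $V\in\mathbf{N}\cup\{Y\}$, let
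$$\alpha_V=[\![\text{the context is not }\mathbf{u}]\!]\ \vee\bigvee_{P\in Pa(V)\cap\mathbf{N}}A_P.$$
The remaining equations are
$$V':=\hat F_V,\quad A_V:=\alpha_V\quad(V\in\mathbf{N}),\qquad ST:=\neg\alpha_Y,\qquad SH:=ST.$$
For $V\in\mathbf{N}$ we use the surjective map
$$\hat V=\begin{cases}V'&\text{if }A_V=1\text{ or }V'\in S_V,\\ v^*&\text{otherwise.}\end{cases}$$
The model is recursive, since the new variables can be listed along a topological order of $\mathcal{M}$.

In any state whatsoever, $\hat P\in S_P$ holds if $P\in\mathbf{X}$, or if $P\in\mathbf{N}$ and $A_P=0$. Every parent of a variable in $\mathbf{N}\cup\{Y\}$ lies in $\mathbf{N}\cup\mathbf{X}$. By the definition of envelopes,
$$\alpha_V=0\quad\text{implies}\quad\hat F_V\in S_V\qquad(V\in\mathbf{N}\cup\{Y\}).\tag{3}$$
If the cluster of $V\in\mathbf{N}$ is not set, then by (3) either $A_V=1$ or $V'\in S_V$. So $\hat V=V'=\hat F_V$. If $SH=1$, then $\alpha_Y=0$, and (3) gives $\hat F_Y\in S_Y\subseteq E$. Lemma 11 therefore applies.

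In context $\mathbf{u}$ all alarms are $0$, so $ST=1$. The only ancestors of $ST$ are alarms, whereas $\mathbf{Z}_{\mathbf{X}}=\{V':V\in\mathbf{X}\}$. Thus $(\mathcal{M}_L,\mathbf{u},\mathbf{Z}_{\mathbf{X}},BS=1)$ is an instance of $T_0$. ■

The refinement has at most $2|\mathcal{V}|+4$ endogenous variables, and it is binary if $\mathcal{M}$ is. It relies on clusters with more than one variable. Suzy must react when a descendant of $\mathbf{X}$ is forced out of its envelope, yet she must not be a descendant of $\mathbf{X}$ herself. The alarm achieves both, because it is set together with $V'$ without being downstream of it.

## 4. Optimality of the Modified HP Definition

Chain causality counts the boulder of Example 2 as a cause. We now show that once boulders are rejected, nothing beyond the modified HP causes can be preserved. The key observation is that the hiker is unharmed exactly when $D$ either obeys its equation or keeps its actual value. These are the two options that AC2 gives to each variable outside $\mathbf{X}$.

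**Theorem 13** *Let $\varphi$ be a simple effect that is true in $(\mathcal{M},\mathbf{u})$. Then $\{T_m:m\ge0\}$ exposes $\mathbf{X}$ if and only if $\mathbf{X}$ contains no modified HP cause of $\varphi$. Hence, for simple effects, the modified HP definition is the most liberal account that descends and passes every $T_m$.*

**Proof** We first check that the modified HP definition passes $T_m$. In an instance, apply any intervention $\mathbf{X}\leftarrow\mathbf{x}',\mathbf{W}\leftarrow\mathbf{w}^*$. By (∗), $ST=1$. Each $D_i$ is either held at $1$ or equal to $B_i$. So $OK_i=1$, whether it is held or follows its equation. In the same way $SH=1$, and then $BS=1$. By Theorem 3 and Lemma 7, a set containing a modified HP cause is not exposed.

Conversely, let $\varphi$ be $Y\in E$, and suppose that $\mathbf{X}$ contains no modified HP cause. Then $\mathbf{X}$ does not satisfy AC2, and in particular $Y\notin\mathbf{X}$. We complete the construction of Lemma 11 in a different way. For each $V\in\mathbf{N}$ and each $v\in\mathcal{R}(V)\setminus\{v^*\}$, introduce
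$$B_{V,v}:=[\![\hat F_V\ne v]\!],\qquad D_{V,v}:=B_{V,v},\qquad OK_{V,v}:=\neg B_{V,v}\vee D_{V,v}.$$
The cluster of $V$ consists of the variables $D_{V,v}$, and the others are hidden. Fix an order on $\mathcal{R}(V)$. Let $\hat V$ be the first $v$ with $D_{V,v}=0$, or $v^*$ if there is none. This map is surjective. Finally, put
$$ST:=[\![\text{the context is }\mathbf{u}]\!],\qquad SH:=ST\wedge\bigwedge_{V,v}OK_{V,v}.$$
The model is recursive, because every member of $\mathbf{N}$ precedes $Y$ in a topological order of $\mathcal{M}$.

If the cluster of $V\in\mathbf{N}$ is not set, then $D_{V,v}=0$ exactly when $\hat F_V=v$. Hence $\hat V=\hat F_V$, which is condition 1 of Lemma 11.

For condition 2, suppose that $SH=1$ under some intervention on clusters. Hidden variables obey their equations, so the context is $\mathbf{u}$ and every $OK_{V,v}$ is $1$. If $V\in\mathbf{N}$ has $\hat V=v\ne v^*$, then $D_{V,v}=0$. This forces $B_{V,v}=0$, that is, $\hat F_V=v$. Therefore
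$$\hat V\in\{v^*,\hat F_V\}\qquad\text{for all }V\in\mathbf{N}.\tag{4}$$
Let $\mathbf{x}'=(\hat V)_{V\in\mathbf{X}}$ and $\mathbf{W}=\{V\in\mathbf{N}:\hat V=v^*\}$. In $\mathcal{M}(\mathbf{u},\mathbf{X}\leftarrow\mathbf{x}',\mathbf{W}\leftarrow\mathbf{w}^*)$, each ancestor $V$ of $Y$ takes the value $\hat V$. This is immediate on $\mathbf{X}\cup\mathbf{W}$, and follows for the other ancestors by induction from (4). So $Y$ takes the value $\hat F_Y$. Since $\mathbf{X}$ does not satisfy AC2, this value lies in $E$.

Lemma 11 now applies. In $(\mathcal{M}_L,\mathbf{u})$ we have $ST=BT=1$. Also $\hat F_V=v^*$ for all $V\in\mathbf{N}$, so every $B_{V,v}$ is $1$. The variable $ST$ has no ancestors, and $\mathbf{Z}_{\mathbf{X}}$ contains no variable of the test. We have obtained an instance of $T_m$ with $m=\sum_{V\in\mathbf{N}}(|\mathcal{R}(V)|-1)$. ■

Theorem 12 needs a single test, while Theorem 13 uses tests that grow with the model. The next theorem shows that this cannot be avoided by choosing different examples.

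**Theorem 14** *For every $n\ge1$ there is a binary setting with $n+2$ endogenous variables, among them $X$ and $Y$, such that $Y=1$ is true and:*

1. *$\{X\}$ contains no modified HP cause of $Y=1$;*
2. *no test with fewer than $n$ internal variables exposes $\{X\}$.*

*Consequently, no finite family of tests has the modified HP definition as its ceiling, even for simple effects.*

**Proof** Let one boulder threaten $n$ hikers:
$$X:=U,\qquad D_i:=X\quad(1\le i\le n),\qquad Y:=\neg X\vee\bigwedge_{i=1}^nD_i,$$
in the context $U=1$. Setting $X$ to $0$ leaves $Y=1$, whichever variables are held at their actual values. This gives the first claim.

Suppose that a refinement $(\mathcal{M}_L,\mathbf{u}_L)$ makes $\mathbf{Z}_X$ and $(Y=1)^\tau$ an instance of a test with fewer than $n$ internal variables. The clusters are disjoint, so some $\mathbf{Z}_{D_i}$ contains no internal variable.

Choose $\mathbf{z}$ with $\tau_X(\mathbf{z})=0$, and let $\mathbf{d}$ be the value of $\mathbf{Z}_{D_i}$ in $\mathcal{M}_L(\mathbf{u}_L,\mathbf{Z}_X\leftarrow\mathbf{z})$. By (1), $\tau_{D_i}(\mathbf{d})=0$. By (∗), $\mathbf{d}$ gives its actual value to every member of $\mathbf{Z}_{D_i}$ that is out of reach of $\mathbf{Z}_X$.

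Now consider the state $\mathcal{M}_L(\mathbf{u}_L,\mathbf{Z}_{D_i}\leftarrow\mathbf{d})$. By (∗) again, the protected inputs have their designated values. No internal variable has been set, so all of them obey their equations. By Definition 5, $(Y=1)^\tau$ holds. But by (1), the image of this state has $X=1$ and $D_i=0$, and hence $Y=0$. This is a contradiction.

For a finite family of tests, take $n$ larger than the number of internal variables in each of them. Then $\{X\}$ contains a cause of the ceiling but no modified HP cause. ■

The bound is tight up to a constant factor. The proof of Theorem 13 exposes $\{X\}$ with $T_n$, which has $2n+3$ internal variables.

## 5. Preservation for Other Definitions

Some well-known definitions do not descend. Example 1 refines the model $BS:=ST\vee BT$, in which Billy's throw is a cause under the original and updated HP definitions (Halpern and Pearl (2001, 2005)). In that model it also produces the shattering, in the sense of a chain of necessary elements of sufficient sets (Beckers and Vennekens (2018); Beckers (2021)). In Example 1 it has none of these properties.

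A user of these definitions can still ask when a high-level model guarantees a low-level cause. Our theorems answer this exactly. The three definitions are recalled in Appendix A.

**Corollary 15** *Let $\varphi$ be a simple effect that is true in $(\mathcal{M},\mathbf{u})$.*

1. *$\mathbf{Z}_{\mathbf{X}}$ contains a producer of $\varphi^\tau$ in every refinement if and only if $\mathbf{X}$ contains a chain cause of $\varphi$.*
2. *$\mathbf{Z}_{\mathbf{X}}$ contains an original HP cause of $\varphi^\tau$ in every refinement if and only if $\mathbf{X}$ contains a modified HP cause of $\varphi$. The same holds with updated in place of original HP causes.*

**Sketch of Proof** Production passes $T_0$ and is at least as liberal as chain causality. The original and updated definitions pass every $T_m$ and are at least as liberal as the modified one. Appendix A gives the full proof. ■

Part 2 is close to Theorem 4.1 of Halpern (2016b), which adds variables to remove a cause that satisfies the original but not the updated definition. The idea of adding variables in order to defeat a given cause comes from there. Theorem 13 differs in that one refinement defeats the cause under every account that passes the tests, regardless of how the account is defined.

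## 6. Conclusion and Discussion

For simple effects, we have determined how far the preservation theorem of Kerkhove et al. (2026) can be extended. If only preempted backups must be rejected, it extends to chain causality and no further. If short circuits on the preempting process must be rejected too, it is already optimal. No finite family of tests suffices for the second conclusion. This complements the doubts of Glymour et al. (2010) about settling a definition by a few small examples.

We do not propose chain causality as the right analysis of actual causation. It describes what an abstraction guarantees about the models beneath it. In Example 2, for instance, Theorem 3 says nothing about the boulder, but Corollary 15 shows that in every refinement the boulder starts a chain of production that ends in the hiker's survival.

There are several limitations. The optimality results concern simple effects. Any other effect can be represented by an indicator variable, but an arbitrary account need not treat the two alike. Our accounts see only the equations and the context, so definitions that use normality or timing as additional data are not covered as they stand. Finally, the exposing refinements are tailored to the context, the candidate cause and the effect. A modeller who knows that the low-level model lies in a narrower class may be entitled to more conclusions, and it would be interesting to compute ceilings for such classes.

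## Appendix A. Proof of Corollary 15

We use production without timing. A set $\mathbf{A}\subseteq Pa(V)$ is *sufficient* for $V$ if $F_V(\mathbf{u},\mathbf{p})=v^*$ for every $\mathbf{p}$ that has the actual values on $\mathbf{A}$. A parent $P$ *directly produces* $V$ if, for some $\mathbf{A}$, the set $\mathbf{A}\cup\{P\}$ is sufficient and $\mathbf{A}$ is not. We treat an effect as an extra binary variable whose equation computes its truth value. A *producer* of the effect is a variable from which a chain of direct production leads to it.

An *original HP cause* of a true effect $\varphi$ is a minimal set $\mathbf{X}$ for which there are $\mathbf{W}\subseteq\mathcal{V}\setminus\mathbf{X}$ and values $\mathbf{x}',\mathbf{w}$ such that:

- (a) $\varphi$ is false under $\mathbf{X}\leftarrow\mathbf{x}',\mathbf{W}\leftarrow\mathbf{w}$;
- (b) $\varphi$ is true under $\mathbf{X}\leftarrow\mathbf{x}^*,\mathbf{W}\leftarrow\mathbf{w},\mathbf{C}\leftarrow\mathbf{c}^*$, for every $\mathbf{C}\subseteq\mathcal{V}\setminus(\mathbf{X}\cup\mathbf{W})$.

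The *updated* definition also requires (b) with $\mathbf{W}\leftarrow\mathbf{w}$ restricted to any subset of $\mathbf{W}$.

**Proof of part 1** Suppose that $\mathbf{X}$ contains a chain cause, and take any refinement. By Theorem 10, the extra variable for $\varphi^\tau$ has two values in its envelope for $\mathbf{Z}_{\mathbf{X}}$.

Consider any $V\notin\mathbf{Z}_{\mathbf{X}}$ with at least two values in its envelope. The set of its parents with singleton envelopes is not sufficient, while the set of all its parents is. Adding the remaining parents one at a time, we find a direct producer of $V$ whose envelope has at least two values. We repeat this step, starting from the effect. Since the model is finite and recursive, the process reaches a member of $\mathbf{Z}_{\mathbf{X}}$, which is a producer.

If $\mathbf{X}$ contains no chain cause, Theorem 12 gives a refinement that is an instance of $T_0$. There, a set of parents is sufficient for $BS$ exactly when it contains $SH$. So $SH$ is the only direct producer of $BS$, and $ST$ is the only direct producer of $SH$. Every producer of $BS=1$ is therefore $BS$, $SH$, $ST$ or an ancestor of $ST$. None of these lies in $\mathbf{Z}_{\mathbf{X}}$. ■

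**Proof of part 2** A set satisfying AC2 satisfies (a) with $\mathbf{w}=\mathbf{w}^*$. It also satisfies both versions of (b), since setting variables to their actual values changes nothing. So every modified HP cause contains an original and an updated HP cause. With Theorem 3, this proves the "if" direction.

For the other direction, by Theorem 13 it suffices to show that (a) and (b) cannot both hold in an instance of $T_m$. Let $\mathbf{s}$ be the state in (a), so that $BS=0$ in $\mathbf{s}$. Let $\mathbf{C}$ consist of those variables among $BH,B_1,\dots,B_m$ that lie outside $\mathbf{X}\cup\mathbf{W}$ and have their actual values in $\mathbf{s}$. Let $\mathbf{t}$ be the state in (b) for this $\mathbf{C}$.

The states $\mathbf{s}$ and $\mathbf{t}$ agree on $\mathbf{W}\cup\mathbf{C}$. By induction they agree on all variables out of reach of $\mathbf{X}$, including $ST$. Moreover, each of $BH,B_1,\dots,B_m$ that has its actual value in $\mathbf{s}$ also has it in $\mathbf{t}$.

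We show in turn that each of $OK_i$, $SH$ and $BS$ is $0$ in $\mathbf{t}$ if it is $0$ in $\mathbf{s}$. This is clear for a variable in $\mathbf{W}$. Otherwise the variable obeys its equation in both states, and we argue as follows.

- If $OK_i=0$ in $\mathbf{s}$, then $B_i=1$ and $D_i=0$ there. Since $D_i$ violates its equation and is not in $\mathbf{X}$, it lies in $\mathbf{W}$. Hence $B_i=1$ and $D_i=0$ in $\mathbf{t}$ as well, so $OK_i=0$ in $\mathbf{t}$.
- If $SH=0$ in $\mathbf{s}$, then $ST$ or some $OK_i$ is $0$ in $\mathbf{s}$, and hence in $\mathbf{t}$. So $SH=0$ in $\mathbf{t}$.
- If $BS=0$ in $\mathbf{s}$, then $SH=BH=0$ in $\mathbf{s}$. The actual value of $BH$ is $0$, so both are $0$ in $\mathbf{t}$, and so is $BS$.

Thus $BS=0$ in $\mathbf{t}$, and (b) fails. ■
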